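# Trend estimation in stochastic differential equations with small general noise: the local minimax rate depends on the speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the trend $b(x_t)$ of the equation $dX_t=b(X_t)dt+\varepsilon dG_t$ in $\mathbb R^d$ on a fixed time interval, when $b$ lies in a known Hölder ball of order $s\ge1$. Suppose that the increments of $G$ are $O(|t-u|^\beta)$ in $L^p$, with $0<\beta<1$. We construct an estimator, using neither $\varepsilon$ nor the law of $G$, whose $L^p$ error is at most a constant times
$$\varepsilon+(\varepsilon v^{1-\beta})^{s/(s+1-\beta)}+(v\Delta)^s .$$
Here $v=|b(x_0)|$ and $\Delta\ge0$ is a sufficiently small sampling step. If $G$ is moreover Gaussian and its covariance dominates a multiple of that of fractional Brownian motion of index $\beta$, then for small $\varepsilon$ this rate is locally minimax around every drift in the ball of half the radius. For these noises we also find the exact order of the sup-norm risk.

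**Keywords:** general Gaussian noise, small noise, nonparametric estimation, local minimax rate, discrete observations.

**2020 Mathematics Subject Classification:** 62M09, 62G05, 62C20, 60G22.

## 1 Introduction

Nonparametric estimation of the trend of a dynamical system with small Brownian noise is treated in Kutoyants' book [6]. His kernel method was extended to fractional Brownian motion by Mishra and Prakasa Rao [9], and to mixed fractional Brownian motion in [12]. Linear equations driven by general Gaussian or Hermite processes are considered in [13, 14]. The work closest to ours is that of Araya, Torres and Rubilar [1]. They study a scalar autonomous equation whose noise belongs to the Gaussian class of Chen and Zhou [2], with index $\beta\in(1/2,1)$. For a bounded drift with Lipschitz $k$-th derivative, their Theorem 3.3 bounds the root mean square error of a kernel estimator by $C\varepsilon^{s/(s+1-\beta)}$, where $s=k+1$. The bandwidth depends on $\varepsilon$ and $\beta$, and no lower bound is given.

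In this paper we show that this rate is only the worst case of a finer one. A slow trajectory explores a small region of space, on which an autonomous drift is nearly polynomial. With $v=|b(x_0)|$, we obtain the error bound
$$C\big[\varepsilon+(\varepsilon v^{1-\beta})^{s/(s+1-\beta)}+(v\Delta)^s\big],\tag{1.1}$$
where $\Delta$ is a small sampling step and $\Delta=0$ means continuous observation. For $\Delta=0$, (1.1) has the order found in [1] when $v$ is of order one. It is of smaller order when $v,\varepsilon\to0$, and it is parametric when $v\le\varepsilon^{1/s}$. For $s>1$, no choice of a fixed kernel and a deterministic vanishing bandwidth in [1] achieves it.

The bound holds in every dimension, for every real $s\ge1$ and every $\beta\in(0,1)$, under a single moment condition on the increments of the noise. The estimator requires $s$ and the radius of the Hölder ball, but not $\varepsilon$, $\beta$ or $v$.

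We prove a matching local lower bound when the noise is also Gaussian and dominates a fractional Brownian motion. This covers the fractional, sub-fractional and bifractional Brownian motions. In particular, for these noises the exponent in [1] cannot be improved around a fixed drift with $v>0$. We also show that the hypothesis of [1] alone does not imply this lower bound.

Several ideas come from earlier work. A dependence on the size of the drift is suggested by the equivalence, for Brownian noise, between a positive drift and a Poisson intensity [4], and by the faster rates known for small densities [11]. Trajectory fitting is a classical parametric method [5]. The algebraic argument in Lemma 3.1 follows Novikov and Yakovenko [10]; see also [15]. Our bandwidth rule is Lepski's method [8] with the roles of bias and noise exchanged; for differentiation with an unknown noise level, compare [18]. Minimax results for the different problem of an ordinary differential equation observed with measurement errors appear in [16, 17].

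Section 2 describes the noise and the model. Section 3 contains the estimator and its rate of convergence, and Section 4 the lower bounds. Discrete observations are treated in Section 5.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,s,L,T$ and on the constants in the hypotheses on the noise. They never depend on $\varepsilon$, $b$, $t$ or $\Delta$.

### 2.1 The noise

Fix $\beta\in(0,1)$ and $p\in[1,\infty)$. Let $B$ be a $d$-dimensional fractional Brownian motion of index $\beta$. For step functions $\phi$,
$$\operatorname{Var}\int\phi\cdot dB=c_\beta\int_{\mathbb R}|\hat\phi(\xi)|^2|\xi|^{1-2\beta}d\xi .\tag{2.1}$$
The upper bounds use the first hypothesis below and the lower bounds use the second.

**(A$_p$)** $G$ is a càdlàg process in $\mathbb R^d$ with $G_0=0$ and $\|G_t-G_u\|_p\le A|t-u|^\beta$ for $t,u\in[0,T]$.

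**(B)** $G$ is a continuous centered Gaussian process satisfying (A$_2$), and there is $\kappa>0$ such that $\operatorname{Var}\int\phi\cdot dG\ge\kappa^2\operatorname{Var}\int\phi\cdot dB$ for all step functions $\phi$ on $[0,T]$.

The hypothesis of [1, 2] is the following.

**(H)** $d=1$, $\beta>1/2$, and $G$ is a continuous centered Gaussian process with $G_0=0$. For $t\ne u$, its covariance satisfies $\partial_t\partial_uR(t,u)=C_\beta|t-u|^{2\beta-2}+\Psi(t,u)$, where $C_\beta>0$ and $|\Psi(t,u)|\le C(tu)^{\beta-1}$.

**Remark 2.1.** Hypothesis (H) implies (A$_p$) for every $p$, by [1, Lemma 2.2]. Hermite processes satisfy (A$_p$) as well. So do symmetric $\alpha$-stable Lévy processes, with $\beta=1/\alpha$ and $1\le p<\alpha$.

**Lemma 2.2.** *The following scalar processes satisfy* (B):

1. *$a_1B_t+a_2B_{-t}$ with $(a_1,a_2)\ne0$ (see [20]), which includes fractional and sub-fractional Brownian motion;*
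2. *bifractional Brownian motion, with covariance $2^{-K}[(t^{2H}+u^{2H})^K-|t-u|^{2HK}]$, where $H,K\in(0,1)$ and $\beta=HK$.*

*Proof.* In the first case (A$_2$) is clear, and $\int\phi\,dG=\int[a_1\phi(u)-a_2\phi(-u)]dB_u$. The Hilbert transform is bounded on $L^2(|\xi|^{1-2\beta}d\xi)$ because $|1-2\beta|<1$. Hence restriction to a half-line is bounded for the norm (2.1), which gives (B).

In the second case, concavity gives $E(G_t-G_u)^2\le2^{1-K}|t-u|^{2\beta}$. The stationary processes $e^{-\beta\tau}G_{e^\tau}$ and $e^{-\beta\tau}B_{e^\tau}$ have the integrable covariances
$$\gamma(\tau)=(\cosh H\tau)^K-2^{-K}|2\sinh(\tau/2)|^{2\beta},\qquad \gamma_\beta(\tau)=\cosh\beta\tau-\tfrac12|2\sinh(\tau/2)|^{2\beta}.$$
It suffices to prove that $\hat\gamma\ge\kappa^2\hat\gamma_\beta$.

Away from $0$, the function $\gamma_\beta$ is smooth and decays exponentially with all its derivatives. Its singularity at $0$ gives $\hat\gamma_\beta(\xi)\sim c|\xi|^{-1-2\beta}$ at infinity. Since $\gamma-2^{1-K}\gamma_\beta$ is a Schwartz function, $\hat\gamma/\hat\gamma_\beta\to2^{1-K}$ at infinity. By continuity, it remains to see that $\hat\gamma>0$ everywhere.

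Expanding $1-(1-w)^K$ at $w=\gamma_H(\tau)/\cosh H\tau\in[0,1]$ gives a series of nonnegative terms,
$$\gamma(\tau)=\sum_{n\ge1}c_n\,\gamma_H(\tau)^n(\cosh H\tau)^{K-n},\qquad c_n>0 .$$
Each $\gamma_H^n$ is positive definite. The Fourier transform of $(\cosh H\tau)^{K-n}$ is a positive multiple of $|\Gamma(\frac{n-K}2+\frac{i\xi}{2H})|^2$. So every term has a strictly positive Fourier transform. □

Vectors of independent copies of these processes satisfy (B) in dimension $d$.

### 2.2 The model

For $0<\varepsilon\le1$, consider on $[0,T]$ the equations
$$X_t=x_0+\int_0^tb(X_u)du+\varepsilon G_t,\qquad x_t=x_0+\int_0^tb(x_u)du .\tag{2.2}$$
The function to be estimated is the trend $t\mapsto b(x_t)$.

Let $s\ge1$ and $k=\lceil s\rceil-1$. For $b:\mathbb R^d\to\mathbb R^d$, let $\|b\|_{C^s}$ be the maximum of the norms $\|D^jb\|_\infty$, $0\le j\le k$, and of the $(s-k)$-Hölder constant of $D^kb$. Put
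$$\Sigma(s,L)=\{b:\|b\|_{C^s}\le L\}.$$
Its elements are $L$-Lipschitz, so (2.2) has unique pathwise solutions. By the Landau–Kolmogorov inequality, the class $\Theta_k(L)$ of [1] is contained in some $\Sigma(k+1,L')$. We write $Y=X-x$ and $v_t=|b(x_t)|$.

**Lemma 2.3.** *Let $b\in\Sigma(s,L)$.*

(i) *We have $v_t\le e^{L|t-u|}v_u$. If $L|t-u|\le\log(3/2)$, then $|x_t-x_u|\ge v_u|t-u|/2$.*

(ii) *For every $z\in\mathbb R^d$ there is a set $F\subset[0,T]$ of at most $C$ points such that $|x_u-z|\ge cv_0\operatorname{dist}(u,F)$ on $[0,T]$. In particular, if $v_0>0$, then $x$ spends a time at most $C\rho/v_0$ in any ball of radius $\rho$.*

(iii) *Under* (A$_p$), $\|Y_t-Y_u\|_p\le(1+LTe^{LT})A\varepsilon|t-u|^\beta$.

*Proof.* We have $|b(x_t)-b(x_u)|\le L|\int_u^tv_r\,dr|$. Gronwall's lemma gives the first claim, and then $|b(x_t)-b(x_u)|\le(e^{L|t-u|}-1)v_u$. Integrating proves the second claim.

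For (ii), split $[0,T]$ into at most $C$ closed intervals of length at most $\log(3/2)/L$. In each of them choose a minimizer $u'$ of $|x_u-z|$, and let $F$ be the set of these points. On the interval of $u'$,
$$|x_u-z|\ge\tfrac12|x_u-x_{u'}|\ge\tfrac14e^{-LT}v_0|u-u'| .$$

For (iii), Gronwall's lemma gives $\|Y_t\|_p\le\varepsilon AT^\beta e^{LT}$. Insert this in $|Y_t-Y_u|\le L\int_u^t|Y_r|dr+\varepsilon|G_t-G_u|$, valid for $u\le t$. □

## 3 Rate of convergence of the estimator

We fit to the data the trajectory of a polynomial vector field. Up to and including Proposition 3.3, constants depend only on $d,s,L$.

Let $\mathcal P$ be the compact set of polynomial maps $P:\mathbb R^d\to\mathbb R^d$ of degree at most $k$ with $|D^jP(0)|\le L$ for $0\le j\le k$. On the unit ball, $|P|$ and $|DP|$ are at most $eL$. Hence the solution $y^P$ of $\dot y=P(y)$, $y_0=0$, stays in that ball up to the time $u_*=\min\{1,1/(eL)\}$.

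**Lemma 3.1.** *There are an integer $N\ge1$ and a number $\bar h\in(0,u_*/N]$ such that, for all $P,\tilde P\in\mathcal P$ and $0<h\le\bar h$,*
$$\sup_{0\le u\le Nh}|\dot y^P_u-\dot y^{\tilde P}_u|\le\frac Ch\max_{1\le i\le N}|y^P_{ih}-y^{\tilde P}_{ih}| .$$

*Proof.* Consider the ring of real polynomials in $y,\tilde y\in\mathbb R^d$ and in the coefficients of $P$ and $\tilde P$. It carries the derivation $\mathcal D=P(y)\cdot\nabla_y+\tilde P(\tilde y)\cdot\nabla_{\tilde y}$. Let $f$ be a coordinate of $y-\tilde y$. By Hilbert's basis theorem, the increasing chain of ideals $(f,\mathcal Df,\dots,\mathcal D^nf)$ is eventually constant. So there is $N\ge1$, common to all coordinates, such that
$$\mathcal D^{N+1}f=\sum_{j=0}^Na_j\mathcal D^jf$$
for some polynomials $a_j$. These are bounded when $P,\tilde P\in\mathcal P$ and $|y|,|\tilde y|\le1$.

Let $W(u)$, $0\le u\le N$, be the corresponding coordinate of $y^P_{hu}-y^{\tilde P}_{hu}$, and put $S=\sum_{j\le N}\|W^{(j)}\|_\infty$. Since $W^{(j)}$ equals $h^j\mathcal D^jf$ evaluated along the two trajectories, $\|W^{(N+1)}\|_\infty\le ChS$.

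Let $\Pi$ be the Lagrange interpolant of $W$ at $0,\dots,N$. By Rolle's theorem, each derivative of $W-\Pi$ of order at most $N$ has a zero, and is therefore bounded by $C\|W^{(N+1)}\|_\infty$. Thus
$$S\le C\max_{0\le i\le N}|W(i)|+ChS .$$
For small $\bar h$ the last term is absorbed. Since $W(0)=0$ and $\|W'\|_\infty\le S$, the lemma follows. □

For $t\in[0,T]$ and $h\le\min\{\bar h,T/N\}$, put $\tau=\min\{h\lfloor t/h\rfloor,T-Nh\}$. Then $t\in[\tau,\tau+Nh]\subset[0,T]$. Let $\hat P$ minimize
$$\max_{1\le i\le N}|X_{\tau+ih}-X_\tau-y^P_{ih}|\tag{3.1}$$
over $\mathcal P$. We take the lexicographically smallest minimizer, which is measurable. Define
$$\hat b^{\,h}_t=\dot y^{\hat P}_{t-\tau},\qquad \nu(h,t)=\frac1h\max_{1\le i\le N}|Y_{\tau+ih}-Y_\tau| .$$

**Lemma 3.2.** *There is $C_1$ such that, for all $b\in\Sigma(s,L)$,*
$$|\hat b^{\,h}_t-b(x_t)|\le C_1\big[(v_th)^s+\nu(h,t)\big].$$

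*Proof.* Let $P\in\mathcal P$ be the Taylor polynomial of $b(x_\tau+\cdot)$ at $0$, and put $z_u=x_{\tau+u}-x_\tau$ for $0\le u\le Nh$. Then $|z_u|\le1$, and $|z_u|\le Cv_th$ by Lemma 2.3(i). Hence $|\dot z_u-P(z_u)|\le L|z_u|^s\le C(v_th)^s$. Gronwall's lemma gives
$$|z_u-y^P_u|\le Ch(v_th)^s,\qquad|\dot z_u-\dot y^P_u|\le C(v_th)^s .$$
So the value of (3.1) at $P$, and hence at $\hat P$, is at most $Ch(v_th)^s+h\nu(h,t)$. Therefore $\max_i|y^{\hat P}_{ih}-y^P_{ih}|$ is at most twice this quantity. Apply Lemma 3.1 and recall that $\dot z_{t-\tau}=b(x_t)$. □

We now choose the bandwidth from the data. Put
$$h_*=\min\{\bar h,\ T/N,\ (4C_1L^{s-1})^{-1/s}\},\qquad\lambda=3\cdot2^sC_1 .$$
Given $h_0\in(h_*/2,h_*]$ and $J\in\{0,1,\dots,\infty\}$, let $h_j=2^{-j}h_0$ and $\hat v=|\hat b^{\,h_0}_t|$. Let $\hat\jmath$ be the first index $j<J$ such that
$$|\hat b^{\,h_{j+1}}_t-\hat b^{\,h_j}_t|>\lambda(\hat vh_j)^s,\tag{3.2}$$
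and let $\hat\jmath=J$ if there is none. The estimator is
$$\hat b_t=\hat b^{\,h_{\hat\jmath}}_t .\tag{3.3}$$
If $\hat\jmath=\infty$, the sequence $\hat b^{\,h_j}_t$ is Cauchy and (3.3) denotes its limit. For continuous observations we take $h_0=h_*$ and $J=\infty$. The construction involves only $d,s,L,T$, and it obeys a pathwise bound.

**Proposition 3.3.** *For all $b\in\Sigma(s,L)$, all $t\in[0,T]$ and all integers $0\le m\le J$,*
$$|\hat b_t-b(x_t)|\le C\Big[(v_th_m)^s+\max_{j\le m}\nu(h_j,t)\Big].$$

*Proof.* Write $a_j=(v_th_j)^s$, $\nu_j=\nu(h_j,t)$ and $e_j=|\hat b^{\,h_j}_t-b(x_t)|$. Lemma 3.2 says that $e_j\le C_1(a_j+\nu_j)$. Since $v_t\le L$, the choice of $h_*$ gives
$$|\hat v-v_t|\le v_t/4+C_1\nu_0 .$$

Suppose first that $v_t<4C_1\nu_0$. Then $\hat v\le6C_1\nu_0$. Summing the thresholds in (3.2) and using $\hat v\le eL$, we get $|\hat b_t|\le\hat v+2\lambda(\hat vh_0)^s\le C\hat v$. Both $\hat b_t$ and $b(x_t)$ are thus bounded by $C\nu_0$.

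Otherwise $v_t/2\le\hat v\le3v_t/2$. If $\hat\jmath\ge m$, then $|\hat b_t-\hat b^{\,h_m}_t|\le2\lambda(\hat vh_m)^s\le Ca_m$, and the bound on $e_m$ finishes the proof. If $\hat\jmath=j<m$, then (3.2) yields
$$3C_1a_j\le\lambda(\hat vh_j)^s<e_j+e_{j+1}\le C_1(2a_j+\nu_j+\nu_{j+1}).$$
Hence $a_j\le\nu_j+\nu_{j+1}$, and $e_j\le C_1(2\nu_j+\nu_{j+1})$. □

To state the main result, put $\theta=s/(s+1-\beta)$. For $v\ge0$, let $Q=v^s/\varepsilon$ and
$$r(v)=\varepsilon+(\varepsilon v^{1-\beta})^\theta=\varepsilon\big(1+Q^{1-\theta}\big),\qquad\bar r(v)=\varepsilon\big(1+Q^{1-\theta}\log^{\theta/2}(e+Q)\big).$$

**Theorem 3.4.** *Assume* (A$_p$). *For every $\varepsilon\in(0,1]$ and every $b\in\Sigma(s,L)$, with $v=|b(x_0)|$,*
$$\sup_{0\le t\le T}\|\hat b_t-b(x_t)\|_p\le C\,r(v).\tag{3.4}$$
*If $G$ is also centered Gaussian, then*
$$\Big\|\sup_{0\le t\le T}|\hat b_t-b(x_t)|\Big\|_p\le C\,\bar r(v).\tag{3.5}$$

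*Proof.* Take $\ell=1$ for (3.4) and $\ell=\log(e+Q)$ for (3.5). If $v>0$, put
$$h=(\sqrt\ell/Q)^{1/(s+1-\beta)},\quad\text{so that}\quad(vh)^s=\varepsilon h^{\beta-1}\sqrt\ell=\varepsilon Q^{1-\theta}\ell^{\theta/2}.\tag{3.6}$$
If $v=0$, put $h=\infty$. Let $m$ be the largest index with $h_m\ge\min\{h,h_0\}$. Then $h_m\le2h$. Since $v_t\le e^{LT}v$, we get $(v_th_m)^s\le C\varepsilon Q^{1-\theta}\ell^{\theta/2}$.

By Lemma 2.3(iii), $\|\nu(h_j,t)\|_p\le C\varepsilon h_j^{\beta-1}$. These bounds grow geometrically in $j$, so
$$\Big\|\max_{j\le m}\nu(h_j,t)\Big\|_p\le C\varepsilon h_m^{\beta-1}\le C\varepsilon(1+h^{\beta-1}).$$
Proposition 3.3 and (3.6) give (3.4).

In the Gaussian case, (A$_q$) holds for all $q\ge1$ with constant $C\sqrt q$. The quantity $h_j\sup_t\nu(h_j,t)$ is the maximum of $M_j\le C/h_j$ increments of $Y$. Bounding its $q$-th power by a sum, with $q=p+\log M_j$, gives
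$$\Big\|\sup_t\nu(h_j,t)\Big\|_p\le C\varepsilon h_j^{\beta-1}\sqrt{\log(e/h_j)} .$$
The sum of these bounds over $j\le m$ is at most a constant times the last one. This is $O(\varepsilon)$ if $h\ge h_0$. Otherwise it is $O(\varepsilon h^{\beta-1}\sqrt\ell)$, because $\log(e/h)\le C\ell$. This proves (3.5). □

Since $r(v)\le C\varepsilon^\theta$, the bound (3.4) contains the rate of [1, Theorem 3.3]. For a dissipative drift, the gain also appears for a fixed $b$ as time passes.

**Corollary 3.5.** *Assume* (A$_p$) *and $T\ge1$. Let $b$ satisfy the conditions defining $\Sigma(s,L)$, with $\|b\|_\infty\le L$ replaced by $|b(x_0)|\le L$. Suppose that $\langle b(y)-b(z),y-z\rangle\le-\mu|y-z|^2$ for some $\mu>0$ and all $y,z$. Then*
$$\|\hat b_t-b(x_t)\|_p\le C\,r(Le^{-\mu t}),\qquad0\le t\le T,$$
*where $C$ depends on $\mu$ but not on $T$. In particular, the error is $O(\varepsilon)$ for $t\ge(s\mu)^{-1}\log(1/\varepsilon)$.*

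*Proof.* Dissipativity gives $|x_{t+\delta}-x_t|\le e^{-\mu t}|x_\delta-x_0|$, and hence $v_t\le Le^{-\mu t}$. Proposition 3.3 used $|b|\le L$ only along $x$, so it still applies. Also, $h_*$ does not depend on $T\ge1$.

The process $U_t=e^{-t}G_t+\int_0^te^{-(t-u)}(G_t-G_u)du$ satisfies $U_t=G_t-\int_0^tU_u\,du$ and $\|U_t\|_p\le2A$. For $V=Y-\varepsilon U$ we have
$$\langle V,\dot V\rangle\le-\mu|V|^2+(L+1)\varepsilon|U||V| .$$
Thus $|V_t|\le(L+1)\varepsilon\int_0^te^{-\mu(t-u)}|U_u|du$, and $\|Y_t\|_p\le C\varepsilon$. It follows that $\|Y_t-Y_u\|_p\le C\varepsilon|t-u|^\beta$ for $|t-u|\le1$, uniformly in $T$. Now repeat the proof of (3.4) with $v_t$ in place of $v$. □

The kernel estimator of [1] misses (3.4) by a power of $\varepsilon$.

**Proposition 3.6.** *Let $d=1$, $s>1$, $\beta>1/2$, $G=B$ and $0<t<T$. Let $K$ be bounded and compactly supported, with $\int K=1$. There are $\gamma>0$ and drifts $b_\varepsilon\in\Sigma(s,L)$ with $r(|b_\varepsilon(x_0)|)=2\varepsilon$ for which the following holds. For every deterministic $h=h_\varepsilon\to0$, the $L^2$ error of $h^{-1}\int_0^TK(\frac{u-t}h)dX_u$ is at least $\varepsilon^{1-\gamma}$ when $\varepsilon$ is small.*

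*Proof.* Here constants may depend on $K$. By the Weierstrass theorem, there is a first $M\ge1$ with $\int u^MK(u)du\ne0$. Take $g\in\Sigma(s,L/2)$ with $g(y)=\mu(y-x_0)$ near $x_0$, for some $\mu>0$. Put $v=\varepsilon^{1/s}$ and $b_\varepsilon=v+g$. For small $\varepsilon$ the trend is $ve^{\mu u}$.

By Lemma 2.3(iii), up to a term of order $\varepsilon$ in $L^2$, the error equals
$$ve^{\mu t}\int K(u)(e^{\mu hu}-1)du+\frac\varepsilon h\int K\Big(\frac{u-t}h\Big)dB_u .$$
The first term is deterministic and of exact order $vh^M$. The second is centered, with standard deviation $c\varepsilon h^{\beta-1}$. Finally,
$$vh^M+\varepsilon h^{\beta-1}\ge\varepsilon(v/\varepsilon)^{(1-\beta)/(M+1-\beta)} .$$
So any positive $\gamma<(1-1/s)(1-\beta)/(M+1-\beta)$ works. □

## 4 Optimality of the rate

Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $P_b$ for the law of $X$. We use two standard facts [19, Theorems 2.2 and 2.5].

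**(T1)** If two hypotheses have targets at distance at least $a$ and divergence at most $D$, then every estimator has mean error at least $ae^{-D}/8$ under one of them.

**(T2)** Let $P_0,\dots,P_M$, $M\ge2$, have targets at mutual distances at least $a$, and let $\mathrm{KL}(P_i,P_0)\le(\log M)/10$ for all $i$. Then every estimator has mean error at least $ca$ under one of them, with an absolute constant $c$.

For a function $f$ on $[0,T]$, extended by zero, put $\|f\|_*^2=\int|\hat f(\xi)|^2|\xi|^{2\beta-1}d\xi$. The Hardy–Littlewood–Sobolev inequality and Plancherel's theorem give
$$\|f\|_*\le C\|f\|_{L^{1/(1-\beta)}}\qquad\text{if }\beta\le1/2,\tag{4.1}$$
$$\|f\|_*^2=C\int_0^\infty\omega_f(\delta)\,\delta^{-2\beta}d\delta\qquad\text{if }\beta>1/2,\tag{4.2}$$
where $\omega_f(\delta)=\int_{\mathbb R}|f_{u+\delta}-f_u|^2du$.

**Lemma 4.1.** *Assume* (B). *Let $X,\tilde X$ be the solutions with drifts $b,\tilde b\in\Sigma(s,L)$. Let $\zeta$ be a deterministic continuously differentiable path with $\zeta_0=0$, and put $f_u=b(X_u)+\dot\zeta_u-\tilde b(X_u+\zeta_u)$. Then*
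$$\mathrm{KL}\big(\mathrm{Law}(X+\zeta),\mathrm{Law}(\tilde X)\big)\le C\varepsilon^{-2}E\|f\|_*^2 .$$

*Proof.* Suppose that the right side is finite. By (B), we may realize $G$ as $\kappa B+Z$, with $Z$ centered Gaussian and independent of $B$. The process $Z$ satisfies the increment bound in (A$_2$), so it can be taken continuous.

Put $\Gamma_t=(\kappa\varepsilon)^{-1}\int_0^tf_u\,du$. The solution map of the equation with drift $\tilde b$ sends $(B,Z)$ to $\tilde X$ and $(B+\Gamma,Z)$ to $X+\zeta$. By data processing, it suffices to bound the divergence of $B+\Gamma$ from $B$ conditionally on $Z$, and then to average.

By (2.1) and the Cauchy–Schwarz inequality, $|\int\phi\cdot f\,du|^2\le C\|f\|_*^2\operatorname{Var}\int\phi\cdot dB$ for all step functions $\phi$. So $\Gamma$ lies in the Cameron–Martin space of $B$, with norm at most $C\|f\|_*/\varepsilon$.

Recall the Volterra representation $B_t=\int_0^tK_\beta(t,u)dW_u$, where $W$ is a Brownian motion. On every interval $[0,t]$, the kernel $K_\beta$ defines an isometry from $L^2$ onto the Cameron–Martin space [3]. Hence $\Gamma_t=\int_0^tK_\beta(t,u)w_u\,du$, where $\int_0^\cdot w_u\,du$ is adapted for fixed $Z$. Moreover, $B+\Gamma$ is the image of $W+\int_0^\cdot w_u\,du$ under the map sending $W$ to $B$. For an adapted shift, the divergence of $W+\int_0^\cdot w_u\,du$ from $W$ is at most $\frac12E\int_0^T|w_u|^2du$ [7, Proposition 1]. The lemma follows. □

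The next lemma bounds this cost for perturbations supported in a small ball.

**Lemma 4.2.** *Assume* (B). *Let $b\in\Sigma(s,L)$ with $v/2\le|b(x_0)|\le2v$. Let $0<h\le1$, $\rho=vh\ge\varepsilon$, $a>0$ and $z\in\mathbb R^d$. Suppose that $\Xi:[0,T]\times\mathbb R^d\to\mathbb R^d$ vanishes at $(u,y)$ whenever $|x_u-z|>\rho+|y|$, and that*
$$|\Xi(u,0)|\le a,\qquad|\Xi(u,y)-\Xi(u,y')|\le a\frac{|y-y'|}\varepsilon,$$
$$|\Xi(u,y)-\Xi(u',y)|\le a\Big(1+\frac{|y|}\varepsilon\Big)\frac{|u-u'|}h .$$
*Then $f_u=\Xi(u,Y_u)$ satisfies $E\|f\|_*^2\le Ca^2h^{2-2\beta}$.*

*Proof.* Put $C_2=1+2e^{LT}$, so that $|x_{u+\delta}-x_u|\le(C_2-1)\rho$ for $0\le\delta\le h$. Define
$$\eta_u=1+|Y_u|/\varepsilon,\qquad m_u=\eta_u\mathbf 1\{|x_u-z|\le C_2\rho+|Y_u|\}.$$
Then $|f_u|\le am_u$. When $m_u\ne0$, Lemma 2.3(ii) and $\varepsilon\le\rho$ give $1+\operatorname{dist}(u,F)/h\le C\eta_u$. The sixth moment of $\eta_u$ is bounded by Lemma 2.3(iii). Therefore
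$$\|m_u\|_2\le C\big(1+\operatorname{dist}(u,F)/h\big)^{-2},\qquad\int_0^T\|m_u\|_2^q\,du\le Ch\quad(1\le q\le2).\tag{4.3}$$

If $\beta\le1/2$, take $q=1/(1-\beta)$. By (4.1) and Minkowski's inequality,
$$E\|f\|_*^2\le C\Big(\int_0^T\|f_u\|_2^q\,du\Big)^{2/q}\le Ca^2h^{2-2\beta}.$$

Let $\beta>1/2$. By (4.3), $E\omega_f(\delta)\le Ca^2h$ for all $\delta$. If $\delta\le h$ and $u,u+\delta\in[0,T]$, then
$$|f_{u+\delta}-f_u|\le a|Y_{u+\delta}-Y_u|/\varepsilon+am_u\delta/h .$$
The set of $u$ for which exactly one of $u,u+\delta$ lies in $[0,T]$ has measure at most $2\delta$. Thus, for $\delta\le h$,
$$E\omega_f(\delta)\le Ca^2(\delta^{2\beta}+\delta^2/h+\delta)\le Ca^2\delta .$$
Inserting $E\omega_f(\delta)\le Ca^2\min\{\delta,h\}$ in (4.2) completes the proof. □

For a given drift $b^\circ$, with trajectory $x^\circ$, let
$$\mathcal U(\delta)=\{b\in\Sigma(s,L):\|b-b^\circ\|_\infty\le\delta\}.$$
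The infima below run over all estimators $S$, including those that use $\varepsilon$, $b^\circ$ and the law of $G$.

**Theorem 4.3.** *Assume* (B). *There are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $b^\circ\in\Sigma(s,L/2)$ and $t\in[0,T]$, with $v=|b^\circ(x_0)|$,*
$$\inf_S\sup_{b\in\mathcal U(Cr(v))}E_b|S_t-b(x_t)|\ge c\,r(v),\tag{4.4}$$
$$\inf_S\sup_{b\in\mathcal U(C\bar r(v))}E_b\sup_{0\le u\le T}|S_u-b(x_u)|\ge c\,\bar r(v).\tag{4.5}$$

*Proof.* Fix a unit vector $\mathbf e$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, equal to $1$ near $0$ and supported in the open unit ball. Let $Q_0$ be a large constant.

*Case 1: $Q\ge Q_0$.* Take $\ell=1$ for (4.4) and $\ell=\log(e+Q)$ for (4.5). Define $h$ by (3.6), and put $\rho=vh$ and $a=\alpha\rho^s$, where $\alpha>0$ is a small constant. If $Q_0$ is large, then $h$ is small and $\varepsilon\le\rho^s\le\rho\le1$. Moreover, $a$ has the order of the claimed rate.

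For $\tau\in[0,T]$ let
$$g^\tau(y)=a\,\chi\big((y-x^\circ_\tau)/\rho\big)\,\mathbf e,\qquad b^\tau=b^\circ+g^\tau,$$
and let $x^\tau$ be the trajectory of $b^\tau$. For small $\alpha$ we have $\|g^\tau\|_{C^s}\le C\alpha\le L/2$ and $a\le v/2$. Apply Lemma 4.1 with $b=b^\tau$, $\tilde b=b^\circ$ and $\zeta=0$. Then apply Lemma 4.2 with $\Xi(u,y)=g^\tau(x^\tau_u+y)$ and with $Ca$ in place of $a$. This gives
$$\mathrm{KL}(P_{b^\tau},P_{b^\circ})\le C\varepsilon^{-2}a^2h^{2-2\beta}=C\alpha^2\ell .\tag{4.6}$$

By Gronwall's lemma and Lemma 2.3(ii),
$$|x^\tau_u-x^\circ_u|\le e^{LT}\int_0^T|g^\tau(x^\circ_w)|dw\le Cah .$$
Since $h$ is small, it follows that
$$|b^\tau(x^\tau_u)-b^\circ(x^\circ_u)-g^\tau(x^\circ_u)|\le CLah\le a/4,\qquad0\le u\le T.\tag{4.7}$$
With $\tau=u=t$, the two trends differ by at least $3a/4$. So (4.6) and (T1) give (4.4).

For (4.5), take the points $\tau_i=2e^{LT}ih$, $1\le i\le M$, that lie in $[0,\min\{T,\log(3/2)/L\}]$. By Lemma 2.3(i), the points $x^\circ_{\tau_i}$ are at mutual distances at least $\rho$. By (4.7), the trends of $b^\circ,b^{\tau_1},\dots,b^{\tau_M}$ are then at mutual sup-distances at least $a/2$. For large $Q_0$ we have $M\ge2$ and $\log M\ge c\ell$, with $c$ independent of $\alpha$. For small $\alpha$, (4.6) and (T2) give (4.5).

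*Case 2: $Q<Q_0$.* Both rates are now of order $\varepsilon$. Let $\tilde b=b^\circ+m\varepsilon\mathbf e$, where $m$ is a constant, and let $\tilde x$ be its trajectory. For small $\varepsilon$ we have $\tilde b\in\Sigma(s,L)$. Lemma 4.1 gives $\mathrm{KL}(P_{b^\circ},P_{\tilde b})\le Cm^2$. By (T1), it suffices to separate the two trends at time $t$ by $c\varepsilon$.

If $s=1$, then $v\le Q_0\varepsilon$. Lemma 2.3(i) gives $|b^\circ(x^\circ_t)|\le e^{LT}Q_0\varepsilon$ and $|\tilde b(\tilde x_t)|\ge e^{-LT}(m-Q_0)\varepsilon$. So a large $m$ suffices.

If $s>1$, take $m=1$, $w=\tilde x-x^\circ$ and $\Lambda=Db^\circ(x_0)$. Then $|w|\le C\varepsilon$, and both trajectories stay within $C\varepsilon^{1/s}$ of $x_0$. The Hölder continuity of $Db^\circ$ gives $\dot w=\Lambda w+\varepsilon\mathbf e+o(\varepsilon)$, uniformly in time and in $b^\circ$. Solving this equation yields $\dot w_t=\varepsilon e^{t\Lambda}\mathbf e+o(\varepsilon)$. Since $|e^{t\Lambda}\mathbf e|\ge e^{-LT}$, the proof is complete. □

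**Remark 4.4.** We have $\bar r(v)\le C(\varepsilon+v^s)$. So every drift in the neighborhoods above satisfies $|b(x_0)|\le C(v+\varepsilon)$, and its value of $1+Q$ exceeds that of $b^\circ$ by at most a constant factor. Under (B), Theorems 3.4 and 4.3 therefore match on these neighborhoods, for every $p$. The same estimator attains both rates.

Hypothesis (B) cannot be replaced by (H) in Theorem 4.3.

**Proposition 4.5.** *For each $\beta\in(1/2,1)$ there are a noise satisfying* (H) *and an estimator $S$, based on continuous observation, such that $\|S_t-b(x_t)\|_p\le C\varepsilon$ for all $b\in\Sigma(1,L)$ and $t\in[0,T]$.*

*Proof.* Let $(q_n)$ be dense in $(0,\infty)$, with $q_n\le n$. Put
$$G_t=B_t+\sum_{n\ge1}2^{-n}B_{q_n}\,t^\beta\cos(n\log t),\qquad G_0=0.$$
The derivative of $t^\beta\cos(n\log t)$ is bounded by $(n+1)t^{\beta-1}$. Considering $u\le2q$ and $u>2q$ separately, one also finds $|\partial_uE(B_uB_q)|\le Cq^\beta u^{\beta-1}$. Termwise differentiation of the covariance now gives (H).

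Since $b$ is bounded, for $u\ge u_0=-\log T$ we have
$$\varepsilon^{-1}e^{\beta u}(X_{e^{-u}}-x_0)=e^{\beta u}B_{e^{-u}}+\sum_n2^{-n}B_{q_n}\cos nu+O(\varepsilon^{-1}e^{-(1-\beta)u}).$$
Multiply by $2\cos nu$ and average over $[u_0,u_0+2\pi m]$. The first term on the right is stationary with integrable covariance. Its contribution is therefore centered Gaussian with variance $O(1/m)$, and tends to $0$ almost surely as the integer $m$ tends to infinity. So the averages converge almost surely to $2^{-n}B_{q_n}$.

Thus $B$, and hence $G$, can be recovered from $X$ without knowing $b$. Then $S_t=\frac d{dt}(X_t-\varepsilon G_t)=b(X_t)$ is an estimator, and Lemma 2.3(iii) bounds its error. □

## 5 Discrete time observations

Suppose now that only $X_{i\Delta}$, $0\le i\le n$, is observed, where $\Delta=T/n\le h_*$. Let $J$ be the largest integer with $2^J\Delta\le h_*$, and take $h_0=2^J\Delta$. All times appearing in (3.1) are then sampling times, so (3.3) is a function of the data. No relation between $\Delta$ and $\varepsilon$ is imposed.

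**Theorem 5.1.** (i) *Under the respective hypotheses of Theorem 3.4, the discrete estimator satisfies* (3.4) *and* (3.5) *with the rates*
$$r_\Delta(v)=r(v)+(v\Delta)^s,\qquad\bar r_\Delta(v)=\bar r(v)+(v\Delta)^s .$$

(ii) *Assume* (B), *and let $I\subset[0,T]$ be an interval of positive length. There are $c,C,\varepsilon_0>0$, depending also on $I$, with the following property. For all $\varepsilon\le\varepsilon_0$ and $b^\circ\in\Sigma(s,L/2)$, with $v=|b^\circ(x_0)|$,*
$$\inf_S\sup_{b\in\mathcal U(Cr_\Delta(v))}\sup_{t\in I}E_b|S_t-b(x_t)|\ge c\,r_\Delta(v),$$
*where $S$ runs over the estimators based on the discrete data. For these estimators,* (4.5) *holds with $\bar r_\Delta$ in place of $\bar r$.*

*Proof.* For (i), repeat the proof of Theorem 3.4 with the restriction $m\le J$. The only change is that now $h_m\le\max\{2h,\Delta\}$.

For (ii), the bounds of Theorem 4.3 remain valid, so only the term $(v\Delta)^s$ needs proof. Put $h=\alpha\Delta$ and $\rho=vh$, where $\alpha$ is a small constant, so that $h,\rho\le1$. In the steps below, $C$ does not depend on $\alpha$. If $\rho^s\le\varepsilon$, Theorem 4.3 already suffices. So assume $\rho^s>\varepsilon$, which implies $\rho\ge\varepsilon$. We construct two drifts whose trajectories agree at all sampling times.

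*Step 1: the first drift.* If $s\ge2$, let $b=b^\circ$. If $s<2$, let $b$ be the convolution of $b^\circ$ with a fixed smooth even probability density, rescaled to the ball of radius $\rho$. In both cases, for small $\alpha$,
$$\|b\|_{C^s}\le L/2,\qquad\|b-b^\circ\|_\infty\le L\rho^s\le v/2,\qquad\operatorname{Lip}(Db)\le C/\rho .$$
Let $x$ be the trajectory of $b$. By Lemma 2.3(ii), the total time it spends within distance $\rho$ of the points $x_{i\Delta}$ is at most $C(n+1)h\le C\alpha$. For small $\alpha$ this is less than the length of $I$. So there is $t\in I$ such that the closed ball $\mathcal B$ of radius $\rho$ around $z=x_t$ contains no point $x_{i\Delta}$.

*Step 2: the second drift.* Let $\varphi(y)=\chi(y)y$ and $\eta=\alpha\rho^s/v=\alpha h\rho^{s-1}$. Define
$$\Phi(y)=y+\eta\rho\,\varphi\Big(\frac{y-z}\rho\Big),\qquad\tilde b=(D\Phi)^{-1}\,b\circ\Phi .$$
For small $\alpha$, the map $\Phi$ is a diffeomorphism equal to the identity outside $\mathcal B$. The trajectory of $\tilde b$ is $\tilde x=\Phi^{-1}(x)$, so $\tilde x_{i\Delta}=x_{i\Delta}$ for all $i$. Since $\Phi(z)=z$ and $D\Phi(z)=(1+\eta)\mathrm{Id}$,
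$$|\tilde b(\tilde x_t)-b(x_t)|=\frac\eta{1+\eta}|b(x_t)|\ge c\alpha\rho^s .\tag{5.1}$$

We next check that
$$\tilde b\in\Sigma(s,L),\qquad\|\tilde b-b\|_\infty\le C\rho^s,\qquad\operatorname{Lip}(D\tilde b)\le C/\rho .\tag{5.2}$$
We have $\|\Phi-\mathrm{id}\|_{C^s}\le C\eta\rho^{1-s}\le C\alpha$. The chain rule gives $\|b\circ\Phi\|_{C^s}\le(1+C\alpha)L/2$ and $\operatorname{Lip}(D(b\circ\Phi))\le C/\rho$. Also, $\|b\circ\Phi-b\|_\infty\le C\eta\rho\le C\rho^s$.

The remainder $g=\tilde b-b\circ\Phi$ satisfies
$$g(z+\rho y)=\big[(\mathrm{Id}+\eta D\varphi(y))^{-1}-\mathrm{Id}\big]\;b\big(\Phi(z+\rho y)\big).$$
The first factor is supported in the unit ball, and it is $O(\eta)$ together with each of its derivatives. On $\{|y|\le2\}$, the $C^s$ norm of the second factor and the Lipschitz constant of its derivative are at most $C(v+\rho)\le Cv$. For the product, these two quantities are therefore at most $C\eta v=C\alpha\rho^s$. Scaling back gives $\|g\|_{C^s}\le C\alpha$, $\|g\|_\infty\le C\rho^s$ and $\operatorname{Lip}(Dg)\le C/\rho$. This proves (5.2) for small $\alpha$.

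*Step 3: the divergence.* Apply Lemma 4.1 with $\zeta=\tilde x-x$. Then $f_u=\Xi(u,Y_u)$, where
$$\Xi(u,y)=[b(x_u+y)-b(x_u)]-[\tilde b(\tilde x_u+y)-\tilde b(\tilde x_u)] .$$
This function vanishes if $y=0$ or if $|x_u-z|>\rho+|y|$, and it is $2L$-Lipschitz in $y$. Since $\tilde b(x_0)=b(x_0)$, both trajectories have speed at most $Cv$. The bounds on $\operatorname{Lip}(Db)$ and $\operatorname{Lip}(D\tilde b)$ then give $|\partial_u\Xi|\le Cv|y|/\rho=C|y|/h$.

Lemma 4.2 thus applies with $a=C\varepsilon$, and the divergence in Lemma 4.1 is at most $Ch^{2-2\beta}\le C$. Since $\zeta$ vanishes at the sampling times, the same bound holds for the laws of the discrete data under $b$ and $\tilde b$. Now (5.1) and (T1) give a lower bound of order $(v\Delta)^s$ at the time $t\in I$. Together with Theorem 4.3, this proves both assertions of (ii). □

As in Remark 4.4, the upper and lower bounds of Theorem 5.1 match on the stated neighborhoods.

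## References

[1] H. Araya, S. Torres, R. Rubilar, Stochastic differential equations driven by small general Gaussian noise: Non parametric estimation, Mat. Contemp. **58** (2023), 220–233.

[2] Y. Chen, H. Zhou, Parameter estimation for an Ornstein–Uhlenbeck process driven by a general Gaussian noise, Acta Math. Sci. **41** (2021), 573–595.

[3] L. Decreusefond, A. S. Üstünel, Stochastic analysis of the fractional Brownian motion, Potential Anal. **10** (1999), 177–214.

[4] V. Genon-Catalot, C. Larédo, M. Nussbaum, Asymptotic equivalence of estimating a Poisson intensity and a positive diffusion drift, Ann. Statist. **30** (2002), 731–753.

[5] R. A. Kasonga, Parameter estimation by deterministic approximation of a solution of a stochastic differential equation, Stochastic Models **6** (1990), 59–67.

[6] Yu. A. Kutoyants, *Identification of Dynamical Systems with Small Noise*, Kluwer, Dordrecht, 1994.

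[7] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincaré Probab. Stat. **49** (2013), 885–899.

[8] O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. **35** (1990), 454–466.

[9] M. N. Mishra, B. L. S. Prakasa Rao, Nonparametric estimation of trend for stochastic differential equations driven by fractional Brownian motion, Stat. Inference Stoch. Process. **14** (2011), 101–109.

[10] D. Novikov, S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, Ann. Inst. Fourier **49** (1999), 563–609.

[11] T. Patschkowski, A. Rohde, Adaptation to lowest density regions with application to support recovery, Ann. Statist. **44** (2016), 255–287.

[12] B. L. S. Prakasa Rao, Nonparametric estimation of trend for stochastic differential equations driven by mixed fractional Brownian motion, Stoch. Anal. Appl. **37** (2019), 271–280.

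[13] B. L. S. Prakasa Rao, Nonparametric estimation of linear multiplier in stochastic differential equations driven by general Gaussian processes, J. Nonparametr. Stat. **36** (2024), 981–993.

[14] B. L. S. Prakasa Rao, Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223 (2026).

[15] N. Roytwarf, Y. Yomdin, Bernstein classes, Ann. Inst. Fourier **47** (1997), 825–858.

[16] C. Schötz, Nonparametric estimation of ordinary differential equations: Snake and Stubble, arXiv:2407.14989 (2024).

[17] C. Schötz, M. Siebel, Lower bounds for nonparametric estimation of ordinary differential equations, arXiv:2407.14993 (2024).

[18] R. Seeber, H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, arXiv:2111.12638 (2021).

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[20] M. Zili, Generalized fractional Brownian motion, Mod. Stoch. Theory Appl. **4** (2017), 15–24.
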